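\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\sR}{\mathsf R}
\newcommand{\sW}{\mathsf W}
\newcommand{\sL}{\mathsf L}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\ii}{\mathrm i}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Spectral estimates and a geometric V-cycle with semi-coarsening for two-sided space-fractional diffusion equations with H\"older coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear systems produced by the Crank--Nicolson scheme with the weighted and shifted Gr\"unwald formula, for two-sided space-fractional diffusion equations on dyadic grids in a box of any dimension. The fractional order may depend on the direction, and the left and right coefficients may be different functions. In each direction we assume that these two coefficients have a positive sum and are H\"older continuous with exponent larger than half the order. If the coefficients are not constant, we also require the time step to lie below a mesh-independent threshold.

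We analyse the V-cycle with rediscretized coarse matrices, linear interpolation, coarsening in the strong directions, and $\nu$ Jacobi steps with a sufficiently small damping parameter $\omega$. If $\nu\omega$ is either large enough or small enough, its convergence rate is bounded independently of the mesh sizes, their ratios, the time step and the number of levels. In the first case the contraction number is $\mathcal O((\nu\omega)^{-\ep})$ for some $\ep>0$. The second case allows a single smoothing step. This extends the two-grid analysis of Moghaderi, Dehghan, Donatelli and Mazza, which concerns Galerkin coarsening and constant symmetric coefficients. Two examples show that neither the semi-coarsening nor the restriction on $\nu\omega$ can simply be dropped.
\end{abstract}

\noindent\textbf{Keywords:} fractional diffusion equations; CN-WSGD scheme; variable coefficients; geometric multigrid; V-cycle

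\section{Introduction}

Space-fractional diffusion equations (FDEs) model transport by long jumps. In a heterogeneous medium the jumps to the left and to the right have different intensities, which depend on the position. The first order shifted Gr\"unwald scheme \cite{MT} and the second order scheme that couples Crank--Nicolson with the weighted and shifted Gr\"unwald difference (CN-WSGD) \cite{TZD} then give dense nonsymmetric matrices. These are sums of products of diagonal and Toeplitz matrices. With $N$ unknowns a matrix-vector product costs $\mathcal O(N\log N)$, so one looks for solvers whose iteration count does not grow with $N$.

Two-grid estimates for one-dimensional FDEs were obtained in \cite{PS,DMS}. In two dimensions, Moghaderi, Dehghan, Donatelli and Mazza \cite[Theorem 4.6]{MDDM} state a uniform bound for the Galerkin two-grid method with damped Jacobi and bilinear interpolation, when the left and right coefficients are constant and equal. A remark there asserts an extension to bounded positive coefficients. Galerkin products destroy the structure of a variable coefficient matrix, so the method they run is a geometric V-cycle, that is, one with rediscretized coarse matrices. Its convergence is supported in \cite{MDDM} by experiments, without a proof.

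Later multigrid work includes banded smoothers \cite{LNS} and semi-coarsening for anisotropic FDEs \cite{DKMT}. For the symmetric Riesz problem, \cite{Ahmad} studies V- and W-cycles in one dimension through level-independent two-grid estimates for the Galerkin hierarchy, and \cite{HZ} analyses a two-grid method with a variable coefficient in front of the time derivative. Uniform V-cycle bounds are known for symmetric finite element discretizations \cite{JX,FHMP}. For variable coefficients, mesh-independent Krylov preconditioners have been analysed for Riesz operators \cite{LN} and for one-sided operators \cite{LLNSV}. To our knowledge, no mesh-independent V-cycle bound is available when the left and right coefficients are different nonconstant functions.

General multigrid theory does not supply such a bound. The nonsymmetric part has the same order as the symmetric part, so it is not a lower order perturbation as in \cite{BKP}. Moreover, without the Galerkin relation a V-cycle can diverge even for symmetric matrices \cite{Wong}.

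In this paper we prove such a bound for the geometric V-cycle (Theorem \ref{main}). Compared with \cite[Theorem 4.6]{MDDM}:
\begin{enumerate}
\item[1)] the number of levels is arbitrary and the coarse matrices are rediscretized;
\item[2)] the left and right coefficients may be different H\"older functions with positive sum, the H\"older exponent exceeding half the order;
\item[3)] the dimension and the ratios of the dyadic mesh sizes are arbitrary, because only strong directions are coarsened.
\end{enumerate}
For nonconstant coefficients we need $\Delta t$ below a mesh-independent threshold. We also need the Jacobi parameter $\omega$ to be small, and $\nu\omega$ to be large or small, where $\nu$ is the number of smoothing steps. Some restriction on $\nu\omega$ is necessary. So is a restriction on the coarsening: we show that the bound in \cite[Theorem 4.6]{MDDM} fails for full coarsening in part of the range stated there.

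We use the additive expansion of the V-cycle, which Brenner \cite{Br1,Br2} developed for symmetric problems, and the multilevel preconditioner of Bramble, Pasciak and Xu \cite{BPX}. The main new step is Lemma \ref{prop}. It bounds products of nonsymmetric smoothers from different levels by means of the pointwise geometric decay of the Jacobi diagonals.

Section \ref{s2} describes the scheme and the assumptions. Section \ref{s3} contains the estimates for the coefficient matrix, and Section \ref{s4} the multigrid analysis. The two examples are in Section \ref{s5}, and Section \ref{s6} lists what remains open.

\section{Problem setting: the CN-WSGD scheme for multidimensional FDEs}\label{s2}

After rescaling, the domain is $\Omega=(0,1)^m$. We consider
\[
\frac{\partial u}{\partial t}=\sum_{i=1}^m\Big(d_{i,+}\frac{\partial^{\alpha_i}u}{\partial_+x_i^{\alpha_i}}+d_{i,-}\frac{\partial^{\alpha_i}u}{\partial_-x_i^{\alpha_i}}\Big)+v,\qquad 1<\alpha_i\le2,
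\]
with left and right Riemann--Liouville derivatives and zero boundary values. We fix a time level and regard $d_{i,\pm}$ as functions of $x$.

The mesh sizes are $h_i\in\{1/2,1/4,\dots\}$. There are $n_i=1/h_i-1$ interior nodes in direction $i$, and $N=n_1\cdots n_m$. We use the inner product $\ip uv=h_1\cdots h_m\sum_xu(x)\overline{v(x)}$ and its norm $\|\cdot\|$. Vectors are real unless stated otherwise, and a function is identified with the diagonal matrix of its nodal values.

The WSGD weights of order $\gamma\in(1,2]$ are defined by
\[
\sum_{l\ge0}w_lz^l=\Big(\frac\gamma2+\frac{2-\gamma}2z\Big)(1-z)^\gamma .
\]
They sum to zero and are $\mathcal O(l^{-1-\gamma})$. Moreover (see \cite{TZD}),
\[
w_0=\tfrac\gamma2,\qquad w_1=-\tfrac12(\gamma+2)(\gamma-1),\qquad w_2=\tfrac14\gamma(\gamma^2+\gamma-4),\qquad w_l\ge0\quad(l\ge3).
\]
Let $T=[-w_{j-k+1}]_{j,k}$, with $w_l=0$ for $l<0$. Let $T_i$ be this matrix for $\gamma=\alpha_i$, acting in direction $i$. Each CN-WSGD step solves a system with the matrix
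\begin{equation}\label{A}
A=\sigma I+\sum_{i=1}^mh_i^{-\alpha_i}\big(d_{i,+}T_i+d_{i,-}T_i^T\big),\qquad \sigma=\frac2{\Delta t}.
\end{equation}
For $m=2$ this is the matrix of \cite{MDDM} up to a scalar factor. We also allow $\sigma=0$.

Split $h^{-\gamma}T=(\gamma-1)\sR+\sW$, with $\sR$ symmetric and $\sW$ skew-symmetric. For any constants $\kappa_i>0$,
\begin{equation}\label{A2}
A=\sigma I+\sum_{i=1}^m\kappa_i(a_i\sR_i+b_i\sW_i),\qquad
a_i=\frac{(\alpha_i-1)(d_{i,+}+d_{i,-})}{\kappa_i},\qquad b_i=\frac{d_{i,+}-d_{i,-}}{\kappa_i}.
\end{equation}
We write $C^\zeta$ for $C^{0,\zeta}$ if $\zeta\le1$, and for $C^{1,\zeta-1}$ if $1<\zeta<2$.

\begin{ass}\label{ass}
There are $K\ge m+1$, $\zeta\in(1/2,2)$ and $\kappa_i>0$ such that $\alpha_i/2+1/K\le\zeta$, and $a_i,b_i$ extend to $\mathbb R^m$ with
\[
a_i\ge1,\qquad \|a_i\|_{C^\zeta}\le K,\qquad\|b_i\|_{C^\zeta}\le K\qquad(i=1,\dots,m).
\]
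\end{ass}

This holds for some $K$ whenever $d_{i,\pm}\in C^\zeta(\overline\Omega)$ with $\zeta>\max_i\alpha_i/2$ and $d_{i,+}+d_{i,-}>0$ on $\overline\Omega$. It suffices to extend $\log(d_{i,+}+d_{i,-})$ and $d_{i,+}-d_{i,-}$. In particular it holds for one-sided equations with a positive coefficient of this regularity, and for the coefficients of all three examples in \cite{MDDM}. The ratios of the $\kappa_i$ are unrestricted. If $d_{i,+}=d_{i,-}$ for all $i$ and $\zeta>1$, then $K$ can be chosen independently of the orders $\alpha_i\in(1,2]$.

From now on Assumption \ref{ass} is in force. The letters $c,C$ denote positive constants that depend only on $m,K,\zeta$, and $\simeq$ means equivalence up to such constants. We put $\ep_0=1/(2K)\le1/4$. Our condition on the time step is
\begin{equation}\label{dt}
\text{either all $a_i,b_i$ are constant,}\qquad\text{or}\qquad\kappa_1+\dots+\kappa_m\le c_0\sigma ,
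\end{equation}
where $c_0=c_0(m,K,\zeta)>0$ is small enough for Proposition \ref{reg} and Lemma \ref{transfer}. It does not involve the mesh sizes.

\section{Spectral analysis of the coefficient matrix}\label{s3}

In one dimension the vectors $\phi_p(x)=\sqrt2\sin(p\pi x)$, $1\le p<1/h$, form an orthonormal basis. Define $\Lambda\phi_p=p\phi_p$. The Dirichlet Laplacian $\sL=h^{-2}\mathrm{tridiag}(-1,2,-1)$ has the same eigenvectors, with eigenvalues between $4p^2$ and $\pi^2p^2$.

In $m$ dimensions let $\phi_\bp$ be the tensor product basis, and let $u_\bp=\ip u{\phi_\bp}$. Set
\[
\psi(\bp)=\sigma+\sum_i\kappa_ip_i^{\alpha_i},\qquad H\phi_\bp=\psi(\bp)\phi_\bp,\qquad|u|_s=\|H^{s/2}u\|,
\]
\[
\mu_i=\kappa_ih_i^{-\alpha_i},\qquad\lambda=\sigma+\sum_i\mu_i .
\]
The function $\psi$ does not depend on the grid. Since $\psi\le\lambda$ on the modes of the grid,
\begin{equation}\label{inv}
|u|_{s'}\le\lambda^{(s'-s)/2}|u|_s\qquad(s\le s').
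\end{equation}
Also, for $|s-1|\le1/4$,
\begin{equation}\label{dir}
|u|_s\simeq\sigma^{s/2}\|u\|+\sum_i\kappa_i^{s/2}\|\Lambda_i^{\alpha_is/2}u\| .
\end{equation}
By \emph{interpolation} we mean two standard facts. The norm $|u|_s$ is log-convex in $s$. By the three lines theorem, the norm of a matrix from $|\cdot|_s$ to $|\cdot|_{s'}$ is log-convex in $(s,s')$. Both hold also for the norms $\|\Lambda^\beta\cdot\|$.

\subsection{Constant diffusion coefficients case}

We work in one dimension and extend vectors by zero to $h\mathbb Z$. Let $(Zu)(x)=u(x+h)$, $\Delta_l=Z^l-I$, and $\hat u(\xi)=h\sum_xu(x)e^{-\ii x\xi}$ for $|\xi|\le\pi/h$. The matrices $\sR,\sW$ are finite sections of the operators
\[
\sR=\sum_{l\ge1}r_l(2I-Z^l-Z^{-l}),\qquad\sW=\sum_{l\ge1}t_l(Z^l-Z^{-l}),
\]
where
\[
r_1=\frac{\gamma(\gamma+2)}{8h^\gamma},\qquad t_1=\frac{\gamma(\gamma+3)(\gamma-2)}{8h^\gamma},\qquad t_l=(\gamma-1)r_l=\frac{w_{l+1}}{2h^\gamma}\quad(l\ge2).
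\]
Thus $r_l\ge0$ and $|t_l|\le2r_l$.

\begin{pro}\label{symb}
The symbols of $\sR$ and $\sW$ have the form $|\xi|^\gamma\chi(h\xi)$, where $\chi$ is bounded and Lipschitz on each of $[-\pi,0)$ and $(0,\pi]$, uniformly in $\gamma$. For $\sR$ we have $\chi\ge4/\pi^2$. Furthermore, for all $y>0$,
\begin{equation}\label{mom}
\sum_lr_l\min\{lh/y,1\}^2\le Cy^{-\gamma},\qquad\sum_{lh\ge1}|t_l|\,lh\le C,\qquad\sum_llt_l=0 .
\end{equation}
\end{pro}

\begin{proof}
The generating function of $T$ is $f_\gamma(\vartheta)=-e^{-\ii\vartheta}\sum_lw_le^{\ii l\vartheta}$, as in \cite{MDDM}. For $0<\vartheta\le\pi$ put $\eta=(\pi-\vartheta)/2$. Then $1-e^{\ii\vartheta}=2\sin(\vartheta/2)e^{-\ii\eta}$, so
\[
f_\gamma(\vartheta)=\tfrac12\big(2\sin\tfrac\vartheta2\big)^\gamma\big[\gamma e^{\ii(2-\gamma)\eta}-(2-\gamma)e^{-\ii\gamma\eta}\big].
\]
The real part $F(\eta)$ of the bracket satisfies $F(0)=2(\gamma-1)$ and
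\[
F'(\eta)=2\gamma(2-\gamma)\cos\eta\,\sin((\gamma-1)\eta)\in[0,\pi(\gamma-1)].
\]
The symbols of $\sR$ and $\sW$ are $h^{-\gamma}\operatorname{Re}f_\gamma(h\xi)/(\gamma-1)$ and $-\ii h^{-\gamma}\operatorname{Im}f_\gamma(h\xi)$. The claims on $\chi$ follow.

By periodicity, $\sum_lr_l(2-2\cos lh\xi)\le C|\xi|^\gamma$ for all real $\xi$. Averaging over $[0,1/y]$ gives the first bound in \eqref{mom}. It implies $\sum_{lh\ge y}r_l\le Cy^{-\gamma}$. Since $lh\ge1$ forces $l\ge2$,
\[
\sum_{lh\ge1}|t_l|\,lh\le C(\gamma-1)\Big(1+\int_1^\infty y^{-\gamma}dy\Big)\le C .
\]
Finally, $\sum_lt_l\sin(lh\xi)=\mathcal O(|\xi|^\gamma)$ and $\sum_ll|t_l|<\infty$. Differentiating at $\xi=0$ gives the last identity.
\end{proof}

The next lemma compares the zero extension with the sine expansion. Part (b) is a version of the lower bound for sine transform preconditioners in \cite{HLNS}. We write $u^{[j]}$ for the part of $u$ with modes $2^j\le p<2^{j+1}$.

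\begin{lem}\label{ext}
\begin{enumerate}
\item[(a)] $\int_{-\pi/h}^{\pi/h}|\xi|^{2\beta}|\hat u|^2d\xi\le C\|\Lambda^\beta u\|^2$ for $3/8\le\beta\le5/4$.
\item[(b)] $\ip{\sR u}u\ge c\|\Lambda^{\gamma/2}u\|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $I_0=\{|\xi|<2\}$ and $I_l=\{2^l\le|\xi|<2^{l+1}\}$, intersected with $[-\pi/h,\pi/h]$. For $v=u^{[j]}$ we claim that
\[
\|\hat v\|_{L^2(I_l)}\le C\min\{1,2^{3(j-l)/2}\}\|v\| .
\]
For $l\le j$ this follows from Parseval's identity. Let $l>j$. The function $h^{-2}(2I-Z-Z^{-1})v$ equals $\sL v$ at the interior nodes. Its only other nonzero values are $-h^{-2}v(h)$ at $0$ and $-h^{-2}v(1-h)$ at $1$. We have $\|\sL v\|\le C4^j\|v\|$ and
\[
|v(h)|+|v(1-h)|\le Ch\sum_pp|v_p|\le Ch2^{3j/2}\|v\|.
\]
Taking Fourier transforms gives $4^l\|\hat v\|_{L^2(I_l)}\le C(4^j+2^{l/2}2^{3j/2})\|v\|$, which proves the claim. Hence
\[
2^{\beta l}\|\hat u\|_{L^2(I_l)}\le C\sum_j2^{-|l-j|/4}\,2^{\beta j}\|u^{[j]}\|,
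\]
and Young's inequality for convolutions proves (a).

(b) Let $u^\sharp$ be the $2$-periodization of the zero extension, and let $\tilde u(x)=u^\sharp(x)-u^\sharp(-x)$. Norms of periodic functions are taken over one period. If $lh\le1$, then $\Delta_lu$ is supported in $(-1,1)$, so $\|\Delta_l\tilde u\|\le2\|\Delta_lu^\sharp\|=2\|\Delta_lu\|$. If $lh>1$, then $\|\Delta_l\tilde u\|^2\le8\|u\|^2=4\|\Delta_lu\|^2$. In both cases
\[
2\sum_p(2-2\cos(p\pi lh))\,u_p^2=\|\Delta_l\tilde u\|^2\le4\|\Delta_lu\|^2 .
\]
Multiply by $r_l$ and sum over $l$. Since $\sum_lr_l\|\Delta_lu\|^2=\ip{\sR u}u$, the bound $\chi\ge4/\pi^2$ gives (b).
\end{proof}

By Proposition \ref{symb} and Lemma \ref{ext}(a), for $\mathsf G\in\{\sR,\sW\}$ and $|s-1|\le1/4$,
\begin{equation}\label{b1}
|\ip{\mathsf Gu}v|\le C\|\Lambda^{\gamma s/2}u\|\,\|\Lambda^{\gamma(2-s)/2}v\| .
\end{equation}

\subsection{Nonconstant diffusion coefficients case}

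We stay in one dimension for two more lemmas, with $\gamma/2+1/K\le\zeta$. For $\|g\|_{C^\zeta}\le2K$ and $0<\delta\le1$, let $g_\delta$ be the mollification of $g$ at scale $\delta$ by an even nonnegative kernel. Then
\[
\|g-g_\delta\|_\infty\le C\delta^\zeta,\qquad\|g_\delta\|_{C^2}\le C\delta^{\zeta-2},\qquad\|g_\delta\|_{C^\zeta}\le\|g\|_{C^\zeta}.
\]

\begin{lem}\label{mult}
If $\|g\|_{C^\zeta}\le2K$ and $|s-1|\le\ep_0$, then $\|\Lambda^{\gamma s/2}(gu)\|\le C\|\Lambda^{\gamma s/2}u\|$.
\end{lem}

\begin{proof}
The discrete product rule gives
\[
\|\sL(g_\delta v)\|\le C\|g_\delta\|_{C^2}\big(\|\sL v\|+\ip{\sL v}v^{1/2}+\|v\|\big)\le C\|g_\delta\|_{C^2}\|\sL v\|.
\]
For $v=u^{[j]}$ and $l>j$ take $\delta=2^{j-l}$. Then
\[
\|(gv)^{[l]}\|\le\|(g-g_\delta)v\|+C4^{-l}\|\sL(g_\delta v)\|\le C2^{\zeta(j-l)}\|v\| .
\]
For $l\le j$ we use $\|(gv)^{[l]}\|\le2K\|v\|$. Since $3/8\le\gamma s/2\le\zeta-\ep_0$, Young's inequality concludes the proof as in Lemma \ref{ext}(a).
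\end{proof}

\begin{lem}[G\aa rding inequality]\label{gard}
If $a\ge1$ and $\|a\|_{C^\zeta},\|b\|_{C^\zeta}\le K$, then
\[
\ip{(a\sR+b\sW)u}u\ge c\|\Lambda^{\gamma/2}u\|^2-C\|u\|^2 .
\]
\end{lem}

\begin{proof}
Suppose first that $a,b$ have $C^2$ norms at most $M$, where $M\ge1$. The identity
\[
2u\,(u-Z^lu)=(I-Z^l)(u^2)+(u-Z^lu)^2,
\]
summed over $h\mathbb Z$, gives
\[
2\ip{(a\sR+b\sW)u}u=\ip{\sR a-\sW b}{u^2}+\sum_l\big\langle r_l(a+Z^la)+t_l\Delta_lb,\,(\Delta_lu)^2\big\rangle .
\]
Here $\sR a$ and $\sW b$ are computed on the whole lattice. By \eqref{mom}, $|\sR a|\le CM$. Also by \eqref{mom},
\[
|\sW b|=\Big|\sum_lt_l(Z^lb-Z^{-l}b-2lh\,b')\Big|\le CM\sum_l|t_l|\min\{(lh)^2,lh\}\le CM .
\]
If $lh\le1/(2M)$, then $|t_l\Delta_lb|\le r_l$. For the remaining $l$ we have $|t_l\Delta_lb|\le4Mr_l$, and their $r_l$ sum to at most $CM^2$. Since $a+Z^la\ge2$, we obtain
\begin{equation}\label{gs}
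2\ip{(a\sR+b\sW)u}u\ge\ip{\sR u}u-CM^3\|u\|^2 .
\end{equation}

In the general case apply \eqref{gs} to $a_\delta\ge1$ and $b_\delta$. For $g\in\{a,b\}$, multiplication by $g-g_\delta$ has norm at most $C\delta^\zeta$ in $\|\cdot\|$. By Lemma \ref{mult} it has norm at most $C$ in $\|\Lambda^{\gamma(1+\ep_0)/2}\cdot\|$. By interpolation and \eqref{b1}, replacing $a,b$ by $a_\delta,b_\delta$ changes the quadratic form by at most
\[
C\delta^{\zeta\ep_0/(1+\ep_0)}\|\Lambda^{\gamma/2}u\|^2 .
\]
For a fixed small $\delta$ this is absorbed by Lemma \ref{ext}(b).
\end{proof}

We return to $m$ dimensions. Applying \eqref{b1} and Lemma \ref{mult} on each grid line and using \eqref{dir}, we find, for $|s-1|\le\ep_0$,
\begin{equation}\label{terms}
|\ip{Gu}v|\le C|u|_s|v|_{2-s},\qquad|gv|_s\le C|v|_s ,
\end{equation}
where $G\in\{\sigma I,\kappa_i\sR_i,\kappa_i\sW_i\}$ and $g\in\{1,a_i,b_i\}$. The proof of the next result uses the perturbation idea of Shneiberg \cite{Sh}.

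\begin{pro}\label{reg}
Assume \eqref{dt}. There is $\ep_1=\ep_1(m,K,\zeta)\in(0,\ep_0]$ such that, on every grid,
\[
\ip{Au}u\simeq|u|_1^2,\qquad|Au|_{s-2}\simeq|u|_s\simeq|A^Tu|_{s-2}\qquad(|s-1|\le\ep_1).
\]
\end{pro}

\begin{proof}
The upper bounds follow from \eqref{terms}, and hold for $|s-1|\le\ep_0$. Lemma \ref{gard} on each grid line gives
\[
\ip{Au}u\ge\Big(\sigma-C\sum_i\kappa_i\Big)\|u\|^2+c\sum_i\kappa_i\|\Lambda_i^{\alpha_i/2}u\|^2\ge c|u|_1^2
\]
when $c_0$ is small. For constant coefficients the skew terms drop out, and Lemma \ref{ext}(b) gives the same lower bound for all $\sigma\ge0$.

The matrix function $\Phi(z)=H^{(z-1)/2}AH^{-(z+1)/2}$ is entire. Imaginary powers of $H$ are unitary, so $\|\Phi(z)\|\le C$ for $|\operatorname{Re}z|\le\ep_0$. Cauchy's estimate gives $\|\Phi(z)-\Phi(0)\|\le C|z|$ for $|z|\le\ep_0/2$. By coercivity $\|\Phi(0)^{-1}\|\le C$. Hence $\|\Phi(z)^{-1}\|\le C$ for $|z|\le\ep_1$, with $\ep_1$ small. Take $z=s-1$. The same argument applies to $A^T$.
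\end{proof}

\section{Multigrid methods}\label{s4}

Throughout this section we assume \eqref{dt}. Call direction $i$ \emph{strong} on a grid if $n_i\ge3$ and $\mu_i\ge\lambda/K$. Starting from the finest grid, we double $h_i$ for all $i$ in some nonempty set of strong directions, and we repeat until no direction is strong. We call any hierarchy obtained in this way \emph{admissible}. Full coarsening is allowed whenever all directions are strong.

Number the grids from $0$ (coarsest) to $L$ (finest). Let $\mathcal I_k$ be the set of directions coarsened when passing from level $k$ to level $k-1$. On level $k$ we use:
\begin{itemize}
\item the matrix $A_k$ given by \eqref{A} on that grid, and its diagonal $D_k$;
\item the interpolation $P_k$ from level $k-1$, which is linear in each direction of $\mathcal I_k$;
\item the full weighting restriction $Q_k=P_k^*=2^{-|\mathcal I_k|}P_k^T$.
\end{itemize}
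Terms containing $P_0$ or $Q_0$ are understood to be zero.

\begin{center}
\begin{tabular}{l}
\hline\hline
\textbf{V-cycle} $x=B_kf$\\
\hline
1) Set $x=0$ and repeat $\nu$ times $x\leftarrow x+\omega D_k^{-1}(f-A_kx)$.\\
2) If $k\ge1$, set $x\leftarrow x+P_kB_{k-1}Q_k(f-A_kx)$.\\
3) Repeat $\nu$ times $x\leftarrow x+\omega D_k^{-1}(f-A_kx)$.\\
\hline\hline
\end{tabular}
\end{center}

No exact coarse solve is needed. Each coarsening at least halves the number of unknowns, so with the FFT a cycle costs $\mathcal O(\nu N\log N)$ operations. With $J_k=I-\omega D_k^{-1}A_k$ and $S_k=J_k^\nu$, the iteration matrix is
\begin{equation}\label{E}
E_k=I-B_kA_k=S_k(I-P_kB_{k-1}Q_kA_k)S_k .
\end{equation}
A prime marks the same objects built from the transposes $A_k^T$. Thus $S_k'^{\,T}=A_kS_kA_k^{-1}=D_kS_kD_k^{-1}$.

Let $\lambda_k$ be the value of $\lambda$ on level $k$, and put
\[
\tau=\nu\omega,\qquad\theta_k=\lambda_k/\tau,\qquad\|v\|_{D_k}^2=\ip{D_kv}v .
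\]
The diagonal is $D_k(x)=\sigma+\sum_i\frac{\alpha_i+2}2\mu_ia_i(x)$, with the $\mu_i$ of level $k$. Therefore
\begin{equation}\label{geo}
\lambda_k\le D_k\le2K\lambda_k,\qquad\tfrac14\lambda_k\le\lambda_{k-1}\le\big(1-\tfrac1{2K}\big)\lambda_k .
\end{equation}
We use two consequences repeatedly. For each fixed $\beta>0$, the sum $\sum_k\min\{\lambda_k/y,y/\lambda_k\}^\beta$ is bounded uniformly in $y>0$, and the triangular matrix $[(\lambda_k/\lambda_j)^\beta]_{k<j}$ is bounded on $\ell^2$ uniformly in $L$.

On level $0$ each direction has $\mu_i\le4\kappa_i$ or $\mu_i<\lambda_0/K$. Since $K\ge m+1$,
\begin{equation}\label{coarse}
\lambda_0\le4(m+1)\,\psi(1,\dots,1).
\end{equation}
Finally, set $\rho=(1-1/(4K^2))^{1/2}$ and fix $\ep\in(0,\ep_1]$ with $2^\ep\rho<1$.

\subsection{Smoothing and approximation properties}

We need the theorem of Crouzeix and Palencia \cite{CP}: for every square matrix $X$, every inner product and every polynomial $q$, the norm $\|q(X)\|$ is at most $1+\sqrt2$ times the maximum of $|q|$ on the numerical range of $X$.

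\begin{lem}\label{smooth}
There is $\omega_0=\omega_0(m,K,\zeta)>0$ such that, for $0<\omega\le\omega_0$ and $\nu\ge1$, on every level $\|Jv\|_D\le\|v\|_D$ and
\begin{align}
\|v-Sv\|&\le C\theta^{-s/2}|v|_s&&(|s-1|\le\ep),\label{S1}\\
|Sv|_{1+\ep}&\le C\theta^{(1+\ep-s)/2}|v|_s&&(0\le s\le1+\ep).\label{S2}
\end{align}
The same holds for $J'$ and $S'$.
\end{lem}

\begin{proof}
Every step below applies equally to $A^T$. By \eqref{inv} and Proposition \ref{reg},
\begin{equation}\label{DA}
\|D^{-1}Av\|_D^2\le\lambda^{-1}\|Av\|^2\le|Av|_{-1}^2\le C\ip{Av}v\le C\|v\|_D^2 .
\end{equation}
Expanding $\|Jv\|_D^2$ shows that $J$ does not increase the $D$-norm when $\omega$ is small.

A point of the numerical range of $D^{-1}A$ in the $D$-inner product is $z=\ip{Av}v$, with $v$ complex and $\|v\|_D=1$. It satisfies $\operatorname{Re}z\ge c|v|_1^2$ and $|z|\le C|v|_1^2\le C$. For small $\omega$ we get $|1-\omega z|^2\le1-\omega\operatorname{Re}z$, and so
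\[
|z(1-\omega z)^\nu|\le C(\operatorname{Re}z)\,e^{-\tau\operatorname{Re}z/2}\le C/\tau .
\]
The Crouzeix--Palencia theorem gives $\|ASv\|\le C\theta\|v\|$.

Next, for every $w$ and $|s-1|\le\ep$,
\begin{equation}\label{ii}
|w|_s\le C\theta^{s/2}\big(\|w\|+\theta^{-1}\|Aw\|\big).
\end{equation}
For $s=1$ this follows from $|w|_1^2\le C\|Aw\|\|w\|$, and for $s<1$ by interpolation. For $s>1$ use
\[
|w|_s\le C|Aw|_{s-2}\le C|w|_1^{2-s}\|Aw\|^{s-1}.
\]

Put
\begin{equation}\label{Y}
Y=(I-S)A^{-1}=\omega\sum_{j=0}^{\nu-1}J^jD^{-1}.
\end{equation}
Then $Y^T=Y'$ and $\|Yf\|\le C\theta^{-1}\|f\|$. Also $AY=I-DSD^{-1}$ has norm at most $C$. Hence \eqref{ii} gives, for $|s-1|\le\ep$,
\begin{equation}\label{0s}
|Sv|_s\le C\theta^{s/2}\|v\|,\qquad|Yf|_s\le C\theta^{s/2-1}\|f\| .
\end{equation}
We have $v-Sv=Y'^{\,T}Av$ and $ASv=S'^{\,T}Av$. Apply the duals of \eqref{0s}, for $S'$ and $Y'$ and with $2-s$ in place of $s$, and use $|Av|_{s-2}\le C|v|_s$. This gives \eqref{S1} and $\|ASv\|\le C\theta^{1-s/2}|v|_s$.

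For $w=v-Sv$, these two bounds with $s=1$ give
\[
c|w|_1^2\le\ip{Av}w-\ip{ASv}w\le C|v|_1|w|_1+C|v|_1^2 .
\]
So $S$ and $S'$ are uniformly bounded in $|\cdot|_1$, and by interpolation in $|\cdot|_{1-\ep}$. By duality and Proposition \ref{reg},
\[
|Sv|_{1+\ep}\le C|S'^{\,T}Av|_{\ep-1}\le C|Av|_{\ep-1}\le C|v|_{1+\ep}.
\]
Interpolating between this bound and the first bound in \eqref{0s} with $s=1+\ep$ proves \eqref{S2}.
\end{proof}

For $k\le j$ let $Q_{k,j}=Q_{k+1}\cdots Q_j$, with $Q_{k,k}=I$. Its adjoint is multilinear interpolation from level $k$ to level $j$.

\begin{lem}\label{transfer}
Let $0\le s\le5/4$.
\begin{enumerate}
\item[(a)] $|Q_kv|_s\le|v|_s$ and $|Q_{k,j}^*v|_s\le C|v|_s$.
\item[(b)] $\|(I-P_kQ_k)v\|\le C\lambda_k^{-s/2}|v|_s$ for all $k\ge0$.
\item[(c)] If $k\ge1$ and $w$ on level $k$ vanishes at the nodes of level $k-1$, then $\|w\|\le C\lambda_k^{-s/2}|w|_s$.
\item[(d)] $\|Q_kv\|_{D_{k-1}}\le\rho\|v\|_{D_k}$.
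\end{enumerate}
\end{lem}

\begin{proof}
In one coarsened direction, with fine mesh size $h$,
\begin{equation}\label{alias}
P\phi_p=\cos^2(p\pi h/2)\,\phi_p-\sin^2(p\pi h/2)\,\phi_{1/h-p}.
\end{equation}
Hence $P_k\phi_\bp=\sum_\bq\pm\varpi_\bq\phi_\bq$. The sum runs over a group of $2^{|\mathcal I_k|}$ fine modes that contains $\bp$, and the weights $\varpi_\bq\ge0$ sum to one. Different groups are disjoint, and $\psi(\bq)\ge\psi(\bp)$ within a group. So $(Q_kv)_\bp=\sum_\bq\pm\varpi_\bq v_\bq$, which proves the first part of (a).

For $i\in\mathcal I_k$ we have
\begin{equation}\label{low}
(p_ih_i)^2\le(p_ih_i)^{\alpha_i}=\kappa_ip_i^{\alpha_i}/\mu_i\le K\psi(\bp)/\lambda_k .
\end{equation}
Thus $1-\varpi_\bp\le C\psi(\bp)/\lambda_k$. Call a fine mode \emph{high} if $q_i\ge1/(2h_i)$ for some $i\in\mathcal I_k$. High modes have $\psi(\bq)\ge\lambda_k/(4K)$. All modes of a group other than $\bp$ are high, and so are the modes that belong to no group. Within a group, each coefficient of $(I-P_kQ_k)v$ is at most
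\[
C\frac{\psi(\bp)}{\lambda_k}|v_\bp|+C\sum_{\bq\ne\bp}|v_\bq| .
\]
This proves (b) for $k\ge1$. For $k=0$ use \eqref{coarse}.

On the coarse grid the modes of a group coincide up to sign, and the modes in no group vanish. In (c) we therefore have $|w_\bp|\le\sum_{\bq\ne\bp}|w_\bq|$ in each group, and (c) follows.

For the second part of (a), linear interpolation from mesh size $\bar h=\ell h$ to mesh size $h$ maps $\phi_p$ to $\sum_q\pm F_q\phi_q$. Here $1\le q<1/h$, $q\equiv\pm p\pmod{2/\bar h}$, and
\[
F_q=\frac{\sin^2(p\pi\bar h/2)}{\ell^2\sin^2(q\pi h/2)}\le\frac{\pi^2}4\Big(\frac pq\Big)^2 .
\]
The $n$-th smallest such $q$ is at least $np/2$, so $\sum_qF_q^2(q/p)^{2s}\le C\sum_nn^{-3/2}\le C$. Different $p$ give disjoint sets of $q$. Take tensor products and use $\psi(\bq)\le\psi(\bp)\prod_i(q_i/p_i)^2$.

For (d), the rows of $Q_k$ are probability vectors, so Jensen's inequality gives
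\[
\|Q_kv\|_{D_{k-1}}^2\le h_1\cdots h_m\sum_x\Big(\sum_y(P_k)_{xy}D_{k-1}(y)\Big)v(x)^2,\qquad\sum_y(P_k)_{xy}\le1 .
\]
Regard $D_k$ and $D_{k-1}$ as functions on $\Omega$. A strong direction has been coarsened, so $D_k(x)-D_{k-1}(x)\ge3\lambda_k/(4K)$. If $(P_k)_{xy}\ne0$, then
\[
|D_{k-1}(x)-D_{k-1}(y)|\le C\lambda_k\max_{i\in\mathcal I_k}h_i^{1/2}.
\]
The left side is zero for constant coefficients. Otherwise $h_i^2\le\kappa_i/\mu_i\le K\kappa_i/\sigma\le Kc_0$ for $i\in\mathcal I_k$. For small $c_0$ we conclude that $D_{k-1}(y)\le D_k(x)-\lambda_k/(2K)\le\rho^2D_k(x)$.
\end{proof}

Let $\Pi_k=A_{k-1}^{-1}Q_kA_k$ and $X_k=A_k^{-1}-P_kA_{k-1}^{-1}Q_k$, with $X_0=A_0^{-1}$.

\begin{lem}\label{approx}
For $k\ge1$ in the first bound and $k\ge0$ in the second,
\[
|(\Pi_k-Q_k)u|_{1-\ep}\le C\lambda_k^{-\ep}|u|_{1+\ep},\qquad|X_kA_ku|_{1-\ep}\le C\lambda_k^{-\ep}|u|_{1+\ep}.
\]
The same holds for the transposed hierarchy.
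\end{lem}

\begin{proof}
For $k=0$ use \eqref{coarse}. Let $k\ge1$, drop the index $k$, and mark level $k-1$ by the subscript $\mathrm c$. We first show that
\begin{equation}\label{cons}
|\ip{APu}{Pv}-\ip{A_{\rm c}u}v|\le C\lambda^{-\ep}|u|_{1+\ep}|v|_{1+\ep}.
\end{equation}
It suffices to treat one term $gG$ of \eqref{A2}, with $g,G$ as in \eqref{terms}. The vector $w=gPv-P(gv)$ vanishes at the coarse nodes. By \eqref{inv}, Lemma \ref{transfer}(a),(c) and \eqref{terms},
\[
|w|_{1-\ep}\le C\lambda^{-\ep}|w|_{1+\ep}\le C\lambda^{-\ep}|v|_{1+\ep}.
\]
So $\ip{GPu}w$ obeys the bound in \eqref{cons}. What remains is $\ip{(QGP-G_{\rm c})u}{gv}$, and by \eqref{terms} we may assume $g=1$.

Write $QGP=\tilde GM$. Here $M$ is the product of the one-dimensional matrices $QP$ over the coarsened directions in which $G$ does not act. By \eqref{alias} and \eqref{low}, $M$ is diagonal in the sine basis, $0\le M\le I$, and $I-M\le CH/\lambda$. Hence $|(I-M)u|_{1-\ep}\le C\lambda^{-\ep}|u|_{1+\ep}$, which takes care of $G_{\rm c}(M-I)$.

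We have $\tilde G=G_{\rm c}$ unless $G$ acts in a direction $i\in\mathcal I_k$. In that case let $h=h_i$ and $\gamma=\alpha_i$. Since $\widehat{Pu}(\xi)=\cos^2(h\xi/2)\hat u(\xi)$, the matrix $\tilde G-G_{\rm c}$ is Toeplitz in direction $i$. Its symbol on $|\xi|\le\pi/(2h)$ is
\[
\kappa_i\Big[|\xi|^\gamma\big(\cos^4\tfrac{h\xi}2\,\chi(h\xi)-\chi(2h\xi)\big)+\sin^4\tfrac{h\xi}2\,|\xi'|^\gamma\chi(h\xi')\Big],\qquad\xi'=\xi-\frac\pi h\operatorname{sign}\xi .
\]
By Proposition \ref{symb}, its modulus is at most
\[
C\kappa_i|\xi|^\gamma|h\xi|\le C\kappa_i|\xi|^\gamma|h\xi|^{\gamma\ep}=C\mu_i^{-\ep}(\kappa_i|\xi|^\gamma)^{1+\ep}.
\]
Lemma \ref{ext}(a) and $\mu_i\ge\lambda/K$ now bound $\ip{(\tilde G-G_{\rm c})Mu}v$ as required. This proves \eqref{cons}. Exchanging $u$ and $v$ gives \eqref{cons} for $A^T$.

By \eqref{inv} and Lemma \ref{transfer}(b), $|(I-PQ)u|_{1-\ep}\le C\lambda^{-\ep}|u|_{1+\ep}$. Therefore
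\[
\ip{A_{\rm c}(\Pi-Q)u}v=\ip{A(I-PQ)u}{Pv}+\ip{APQu}{Pv}-\ip{A_{\rm c}Qu}v
\]
is at most $C\lambda^{-\ep}|u|_{1+\ep}|v|_{1+\ep}$ in modulus. Proposition \ref{reg} with $s=1-\ep$ gives the first claim. The second follows from $XAu=(I-PQ)u-P(\Pi-Q)u$.
\end{proof}

\begin{rem}\rm
Let the coefficients be constant and $b_i=0$, so that $A$ is symmetric positive definite. Lemma \ref{transfer}(b) gives $\min_y\|v-Py\|_D^2\le C\ip{Av}v$. For $0<\omega<2/\lambda_{\max}(D^{-1}A)$, a direct expansion gives
\[
\ip{AJv}{Jv}\le\ip{Av}v-\delta\|D^{-1}Av\|_D^2,\qquad\delta=\omega\big(2-\omega\lambda_{\max}(D^{-1}A)\big).
\]
By the Ruge--St\"uben theorem \cite{RS}, these two inequalities imply that the Galerkin two-grid method with $\nu\ge1$ post-smoothing steps has energy norm at most $(1-\delta/C)^{1/2}$. So the conclusion of \cite[Theorem 4.6]{MDDM} holds, uniformly in the orders, when only strong directions are coarsened.
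\end{rem}

\subsection{V-cycle convergence analysis}

From now on $0<\omega\le\omega_0$. For $k\le j$ define
\[
U_{k,j}=S_kQ_{k+1}S_{k+1}\cdots Q_jS_j .
\]
Applying \eqref{S2} to each factor would lose a constant on every level. The next lemma avoids this loss.

\begin{lem}\label{prop}
For $s=1\pm\ep$ and all $k\le j$, we have $|U_{k,j}v|_{1+\ep}\le C\theta_k^{(1+\ep-s)/2}|v|_s$.
\end{lem}

\begin{proof}
For $l\le j$ let $v_l=Q_{l,j}v$ and $z_l=U_{l,j}v-v_l$. Then $|v_l|_s\le|v|_s$ and
\[
z_j=(S_j-I)v,\qquad z_l=S_lQ_{l+1}z_{l+1}+(S_l-I)v_l\quad(l<j).
\]
Lemmas \ref{smooth} and \ref{transfer}(d) give
\[
\|z_l\|_{D_l}\le\rho\|z_{l+1}\|_{D_{l+1}}+C\lambda_l^{1/2}\theta_l^{-s/2}|v|_s ,
\]
where the first term is absent for $l=j$. The factor $\lambda_l^{1/2}\theta_l^{-s/2}=\tau^{s/2}\lambda_l^{(1-s)/2}$ grows by at most $2^\ep$ from $l$ to $l+1$. Since $2^\ep\rho<1$, summing the geometric series gives $\|z_l\|\le C\theta_l^{-s/2}|v|_s$.

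For $k=j$ the lemma is \eqref{S2}. For $k<j$ write $U_{k,j}v=S_kv_k+S_kQ_{k+1}z_{k+1}$. Apply \eqref{S2} with index $s$ to the first term and with index $0$ to the second.
\end{proof}

For small $\tau$ we compare the cycle with the additive preconditioner of \cite{BPX},
\[
\mathcal B=\sum_{k=0}^LQ_{k,L}^*D_k^{-1}Q_{k,L}.
\]

\begin{lem}\label{bpx}
We have $\ip{\mathcal Bf}f\simeq\sum_k\lambda_k^{-1}\|Q_{k,L}f\|^2\simeq|f|_{-1}^2$.
\end{lem}

\begin{proof}
The first equivalence follows from \eqref{geo}. By \eqref{inv} and the dual of Lemma \ref{transfer}(a),
\begin{equation}\label{neg}
\|Q_{k,j}f\|\le C\lambda_k^{s/2}|f|_{-s}\qquad(0\le s\le5/4).
\end{equation}
Use $s=0$ for the modes with $\psi\le\lambda_k$ and $s=5/4$ for the others. Then
\[
\sum_k\lambda_k^{-1}\|Q_{k,L}f\|^2\le C\sum_\bp\sum_k\min\Big\{\frac{\psi(\bp)}{\lambda_k},\frac{\lambda_k}{\psi(\bp)}\Big\}^{1/4}\frac{f_\bp^2}{\psi(\bp)}\le C|f|_{-1}^2 .
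\]

Conversely, every $v$ on level $L$ equals $\sum_kQ_{k,L}^*v^{(k)}$, where $v^{(k)}=(I-P_kQ_k)Q_{k,L}v$. Lemma \ref{transfer} gives $\|v^{(k)}\|\le C\lambda_k^{-s/2}|v|_s$ for $s=0$ and $s=5/4$. Splitting the modes at $\lambda_k$ again, with the two values of $s$ exchanged, gives $\sum_k\lambda_k\|v^{(k)}\|^2\le C|v|_1^2$. Hence
\[
\ip fv=\sum_k\ip{Q_{k,L}f}{v^{(k)}}\le C\ip{\mathcal Bf}f^{1/2}|v|_1 .\qedhere
\]
\end{proof}

We can now state the main result. By Proposition \ref{reg}, the energy norm $\|v\|_A=\ip{A_Lv}v^{1/2}$ is equivalent to $|v|_1$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. There are positive constants $c_0,\omega_0,\tau_0,\tau_1,\ep,c,C$, depending only on $m,K,\zeta$, with the following property. Assume the time step condition \eqref{dt}. Take any dyadic finest grid, any admissible hierarchy, any $0<\omega\le\omega_0$ and any $\nu\ge1$. Then the iteration matrix \eqref{E} of the geometric V-cycle satisfies:
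\begin{enumerate}
\item[(i)] if $\nu\omega\ge\tau_1$, then $\|E_L\|_A\le C(\nu\omega)^{-\ep}\le\frac12$;
\item[(ii)] if $\nu\omega\le\tau_0$, then $\|E_L^n\|_A\le C(1-c\,\nu\omega)^n$ for all $n\ge1$.
\end{enumerate}
In particular, for every $\nu\ge1$ there is a damping parameter for which the convergence rate is bounded away from one, independently of $h_1,\dots,h_m$, $L$, and of $\Delta t$ and $\kappa_1,\dots,\kappa_m$ subject to \eqref{dt}.
\end{theorem}

\begin{proof}
(i) Since $S_kA_k^{-1}=A_k^{-1}S_k'^{\,T}$, formula \eqref{E} gives
\[
E_kA_k^{-1}=S_k\big(X_k+P_kE_{k-1}A_{k-1}^{-1}Q_k\big)S_k'^{\,T}.
\]
Given $u,u'$ on level $L$, define
\[
u_L=S_Lu,\qquad u_{k-1}=S_{k-1}\Pi_ku_k,
\]
and define $u_k'$ from $u'$ in the same way for the transposed hierarchy. Then $A_{k-1}u_{k-1}=S_{k-1}'^{\,T}Q_kA_ku_k$ and $A_{k-1}^Tu_{k-1}'=S_{k-1}^TQ_kA_k^Tu_k'$. Unrolling the recursion yields
\[
\ip{E_Lu}{A_L^Tu'}=\sum_{k=0}^L\ip{X_kA_ku_k}{A_k^Tu_k'} .
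\]
Put $y_k=\theta_k^{-\ep/2}|u_k|_{1+\ep}$ and $y_k'=\theta_k^{-\ep/2}|u_k'|_{1+\ep}$. Lemma \ref{approx} and Proposition \ref{reg} give
\begin{equation}\label{add}
|\ip{E_Lu}{A_L^Tu'}|\le C\sum_k\lambda_k^{-\ep}|u_k|_{1+\ep}|u_k'|_{1+\ep}\le C\tau^{-\ep}\|y\|_{\ell^2}\|y'\|_{\ell^2}.
\end{equation}

To estimate $y$, write $\Pi_j=Q_j+(\Pi_j-Q_j)$. Then
\[
u_k=U_{k,L}u+\sum_{j=k+1}^LU_{k,j-1}(\Pi_j-Q_j)u_j .
\]
By Lemma \ref{approx}, $|(\Pi_j-Q_j)u_j|_{1-\ep}\le C\tau^{-\ep}\theta_j^{-\ep/2}y_j$. Lemma \ref{prop} with $s=1-\ep$ then gives
\begin{equation}\label{volt}
y_k\le\hat y_k+C\tau^{-\ep}\sum_{j>k}(\lambda_k/\lambda_j)^{\ep/2}y_j,\qquad\hat y_k=\theta_k^{-\ep/2}|U_{k,L}u|_{1+\ep}.
\end{equation}
For $\hat y_k$, use Lemma \ref{prop} with $s=1+\ep$ on the modes of $u$ with $\psi\le\theta_k$, and with $s=1-\ep$ on the others. We obtain
\[
\sum_k\hat y_k^2\le C\sum_\bp\sum_k\min\Big\{\frac{\psi(\bp)}{\theta_k},\frac{\theta_k}{\psi(\bp)}\Big\}^{\ep}\psi(\bp)\,u_\bp^2\le C|u|_1^2 .
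\]
So \eqref{volt} implies $\|y\|_{\ell^2}\le C|u|_1+C\tau^{-\ep}\|y\|_{\ell^2}$. For $\tau\ge\tau_1$, with $\tau_1$ large, this gives $\|y\|_{\ell^2}\le C|u|_1$. In the same way $\|y'\|_{\ell^2}\le C|u'|_1\le C|A_L^Tu'|_{-1}$. Taking the supremum over $u'$ in \eqref{add} gives $|E_Lu|_1\le C\tau^{-\ep}|u|_1$. Enlarging $\tau_1$ proves (i).

(ii) Let $\tau\le1$ and put
\[
\bar Y_k=(I-S_k^2)A_k^{-1}=\omega\sum_{j=0}^{2\nu-1}J_k^jD_k^{-1}.
\]
By \eqref{DA} and Lemma \ref{smooth}, $J_k^j-I$ has $D_k$-norm at most $Cj\omega$. Therefore
\begin{equation}\label{Ybar}
\|\bar Y_k-2\tau D_k^{-1}\|\le C\tau^2/\lambda_k .
\end{equation}
From \eqref{E} we get $B_k=\bar Y_k+S_kP_kB_{k-1}Q_kS_k'^{\,T}$. Hence
\begin{equation}\label{Bsum}
\ip{B_Lf}{f'}=\sum_{k=0}^L\ip{\bar Y_kf_k}{f_k'},
\end{equation}
where $f_L=f$ and $f_{k-1}=Q_k(I-A_kY_k)f_k$, with $Y_k$ as in \eqref{Y}. The $f_k'$ are obtained from $f'$ in the same way for the transposed hierarchy. We have
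\[
f_k-Q_{k,L}f=-\sum_{j>k}Q_{k,j}A_jY_jf_j ,
\]
and by \eqref{inv},
\[
|A_jY_jf_j|_{-1-\ep}\le C|Y_jf_j|_{1-\ep}\le C\tau\lambda_j^{-(1+\ep)/2}\|f_j\| .
\]
Put $x_k=\lambda_k^{-1/2}\|f_k\|$ and $e_k=\lambda_k^{-1/2}\|f_k-Q_{k,L}f\|$. Then \eqref{neg} with $s=1+\ep$ gives
\[
e_k\le C\tau\sum_{j>k}(\lambda_k/\lambda_j)^{\ep/2}x_j .
\]
So $\|e\|_{\ell^2}\le C\tau\|x\|_{\ell^2}$, while $\|x\|_{\ell^2}\le\|e\|_{\ell^2}+C|f|_{-1}$ by Lemma \ref{bpx}. For small $\tau$ it follows that
\[
\|x\|_{\ell^2}\le C|f|_{-1},\qquad\|e\|_{\ell^2}\le C\tau|f|_{-1}.
\]
The same holds for $f'$. Inserting these bounds and \eqref{Ybar} into \eqref{Bsum}, we find
\[
|(B_L-2\tau\mathcal B)f|_1\le C\tau^2|f|_{-1}.
\]
By Lemma \ref{bpx}, $\|v\|_*^2=\ip{\mathcal B^{-1}v}v\simeq|v|_1^2$. Consequently
\[
\|E_Lv\|_*^2=\|v\|_*^2-2\ip{\mathcal B^{-1}B_LA_Lv}v+\|B_LA_Lv\|_*^2\le\|v\|_*^2-4\tau\ip{A_Lv}v+C\tau^2|v|_1^2 .
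\]
For $\tau\le\tau_0$, with $\tau_0$ small, the right side is at most $(1-c\tau)^2\|v\|_*^2$. Since $\|\cdot\|_*\simeq\|\cdot\|_A$, this proves (ii).
\end{proof}

\subsection{Preconditioning}

Fix $\nu$ and $\omega$ as in either part of Theorem \ref{main}. Then $|E_L^nv|_1\le Cq^n|v|_1$, with $q<1$ independent of the mesh. The V-cycle therefore reduces the energy error by a factor $\delta\in(0,1/2)$ in $\mathcal O(N\log N\log(1/\delta))$ operations.

The bound carries over to GMRES for $B_LA_Lx=B_Lf$ in the inner product $\ip{H\cdot}{\cdot}$, which can be evaluated by fast sine transforms. Indeed, $(1-z)^n$ is an admissible residual polynomial, so $n$ steps multiply the norm of the preconditioned residual by at most $Cq^n$.

\section{Examples}\label{s5}

Both examples are analytic and have constant coefficients.

\subsection{Example 1: full coarsening is not uniformly convergent}

Let $m=2$, $a_i=1$, $b_i=0$ and $n_1,n_2\ge3$. Then $A$ is symmetric and $D=a_0I$, with $a_0\ge\mu_1$. Consider the two-grid method of \cite{MDDM},
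\[
TGM=J^\nu\big(I-P(P^TAP)^{-1}P^TA\big),
\]
with bilinear interpolation $P$ and $0<\omega<2a_0/\lambda_{\max}(A)$.

Take $f=\phi_{(1,\,1/(2h_2))}$ and $v=A^{-1}f$. By \eqref{alias}, $P^Tf=0$, so $TGM\,v=J^\nu v$. We have $(1-z)^\nu\ge1-\nu z$ on $[0,2]$, and $\ip{A^{-1}f}f\ip{Af}f\ge1$. Also $\omega<2$. Hence
\[
\|TGM\|_A\ge\frac{\ip{AJ^\nu v}v}{\ip{Av}v}\ge1-\frac{\nu\omega}{a_0}\ip{Af}f\ge1-C\nu\,\frac{\sigma+\kappa_1+\mu_2}{\mu_1}.
\]
Now fix $\kappa_1,\kappa_2$ and $\alpha_1>\alpha_2$, and let $h_1=h_2=\Delta t=h$. Then
\[
\|TGM\|_A\ge1-\mathcal O(\nu h^{\alpha_1-\alpha_2}),
\]
whether or not the term $\sigma I$ is kept. The hypotheses of \cite[Theorem 4.6]{MDDM}, namely $h_1^{\alpha_1}/\Delta t=o(1)$ and $h_1^{\alpha_1}/h_2^{\alpha_2}=\mathcal O(1)$, hold here. So that theorem needs an additional restriction on the anisotropy. This agrees with the use of semi-coarsening in \cite{DKMT}.

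\subsection{Example 2: divergence for intermediate values of $\nu\omega$}

Let $m=1$, $h=1/4$, $\sigma=0$, $d_+=1$ and $d_-=0$, with order $\gamma$. The admissible hierarchy has three nodes on level $1$ and one node on level $0$, and $P=(\frac12,1,\frac12)^T$. Fix $t>0$ and take $\nu\omega=\tau=t|w_1|$. As $\nu\to\infty$,
\[
S_1\to e^{-tT},\qquad B_0Q_1A_1\to\frac{1-e^{-2\tau}}{|w_1|}\,2^{\gamma-1}P^TT .
\]
As $\gamma\downarrow1$, we have $w_1\to0$ and $T\to T_*=\mathrm{tridiag}(\frac12,0,-\frac12)$. The iterated limit of $E_1$ is therefore
\[
e^{-tT_*}\big(I-2tPP^TT_*\big)e^{-tT_*}.
\]
The skew matrix $T_*$ has eigenvalues $0$ and $\pm\ii/\sqrt2$, and its kernel is spanned by $(1,0,1)^T$. So $P^Te^{-2tT_*}P=\frac12+\cos\varphi$, where $\varphi=\sqrt2\,t$. Differentiating this identity in $t$, we find that the trace of the limit is
\[
1+2\cos\varphi-\varphi\sin\varphi .
\]
For $\varphi=3\pi/2$ the trace exceeds $3$.

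Thus for each $\gamma$ close enough to $1$ there is $\tau>0$ such that, with $\omega=\tau/\nu$, the spectral radius of $E_1$ exceeds one for all large $\nu$. Assumption \ref{ass} holds with $\kappa_1=\gamma-1$ and $K$ of order $1/(\gamma-1)$. Hence no condition of the form $\omega\le\omega_0$ alone gives convergence in the setting of Theorem \ref{main}.

\section{Conclusions}\label{s6}

Under Assumption \ref{ass} and the time step condition \eqref{dt}, the geometric V-cycle on an admissible dyadic hierarchy converges uniformly for the two-sided variable coefficient CN-WSGD matrix, provided $\omega$ is small and $\nu\omega$ is large or small. For constant coefficients there is no restriction on the time step. When the left and right coefficients agree and $\zeta>1$, the bounds are also uniform in the fractional orders.

We have not computed the constants, so the theorem does not certify the particular parameters used in the experiments of \cite{MDDM}. It also leaves open coefficients that are merely bounded, and large time steps when the coefficients are not constant.

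\end{document}
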